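\documentclass[twocolumn,amsmath,amssymb]{revtex4}

\begin{document}

\title{The Cost of Learning with Diverse Preferences: Minority Games}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask how far the choice of initial preferences can reduce the total loss over $T$ steps of a Minority Game with $N$ agents, two strategies each, and $D$ histories. Let $N$ and then $T$ tend to infinity, with preferences following a fixed continuous profile on the scale $\sqrt T$. Binomial preferences then lose at best $D^{1/2}\sqrt{NT}$. For large $D$ we construct a profile that loses less than $1.82\,D^{1/4}\sqrt{NT}$, and show that none loses less than $1.71\,D^{1/4}\sqrt{NT}$. With random histories, this order is optimal among all preferences independent of the strategies, once $T$ exceeds a fixed power of $D$ and $N\ge T^4$.
\end{abstract}

\maketitle

A population that shares a resource without central control pays for its coordination twice. It pays while it learns, because the resource is then unevenly used. It keeps paying afterwards, because agents who react to the same signal overshoot together. Slower reactions lower the second cost and raise the first. For traders or routers that operate for a finite time, what matters is the sum of the two.

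In the Minority Game (MG) \cite{cz}, the reaction of the population depends on the initial preferences of the agents for their strategies \cite{gms,hc}. Wong, Lim and Gao \cite{wlg} drew these preferences from a binomial distribution of variance $\rho N$. In their scaling regime the variance of decisions falls as $\rho^{-1}$, while the convergence time grows as $\rho^{1/2}$ and the mean square payoff as $\rho$. The scaling of the variance was found to be insensitive to the shape of the distribution \cite{wlg2}, and later work compared the steady states of Gaussian and bimodal preferences \cite{ytw}. We know of no earlier optimization over the shape, and of no nontrivial lower bound on the total loss that holds for all shapes.

In this Letter we show that rearranging the preferences of a vanishing fraction of the agents reduces the loss by a factor exponential in the memory, and we determine that factor. There are $N$ agents, with $N$ odd, and $D=2^m\ge2$ histories. Agent $i$ holds two independent uniform strategies $a_i^\pm\in\{-1,1\}^D$ and plays the one with more virtual points. Initially $a_i^+$ leads by an odd integer $\omega_i$, her {\it preference}. The preferences are independent of the strategies. Put $w_i=(a_i^++a_i^-)/2$ and $\xi_i=(a_i^+-a_i^-)/2$, and let $k_\mu$ count the wins minus the losses of decision $+$ under history $\mu$. The sum of the decisions, normalized here by $\sqrt N$, is
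\begin{equation}
A^\mu(k)=\frac1{\sqrt N}\sum_i\left[w_i^\mu+\xi_i^\mu\,{\rm sgn}(\omega_i+2\xi_i\cdot k)\right].
\label{A}
\end{equation}
Write $A_t=A^{\mu(t)}(k(t))$. Starting from $k(0)=0$, step $t$ adds the winning bit $-{\rm sgn}A_t$ to $k_{\mu(t)}$. In the {\it endogenous} game $\mu(t)$ consists of the last $m$ winning bits. In the {\it exogenous} game it is drawn uniformly and independently at each step. Losers outnumber winners by $\sqrt N|A_t|$, so the mean total loss is
\begin{equation}
L=\sqrt N\sum_{t<T}\langle|A_t|\rangle,
\end{equation}
where $\langle\cdot\rangle$ is the average over samples.

A {\it profile} is a bounded, continuous, positive, even function $p$ on the real line with infinite integral. Put $h(y)=\int_0^yp$ and $\ell=\sqrt T$, and let $M(j)$ be the number of agents with $|\omega_i|<2j$. The preferences {\it follow} $p$ if, for each $T$ and each integer $j\ge1$,
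\begin{equation}
M(j)/\sqrt N\to h(j/\ell)\quad\mbox{in mean as }N\to\infty.
\label{follow}
\end{equation}
The binomial preferences of Ref.~\cite{wlg}, with $\rho=2T/\pi\lambda^2$, follow the constant profile $p=2\lambda$.

We prove four statements. The first three hold in both the endogenous and the exogenous game.

(a) For every $D$ and every profile, the limit
\[
{\cal L}(p)=\lim_{T\to\infty}\lim_{N\to\infty}L/\sqrt{NT}
\]
exists in $(0,\infty]$. Its minimum over the constant profiles is $D^{1/2}$.

(b) Let $\varphi$ be the standard normal density and $H$ its upper tail probability. As $D\to\infty$,
\begin{equation}
\inf_p{\cal L}(p)\ge\left(2^{1/4}\!\int_{-\infty}^\infty\!\sqrt{\varphi H}\,dy-o(1)\right)D^{1/4}.
\label{lower}
\end{equation}
Quadrature gives $1.713$ for the constant.

(c) There are explicit profiles $p_D$ with
\begin{equation}
{\cal L}(p_D)\le\left((4e)^{1/4}+o(1)\right)D^{1/4},
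\label{upper}
\end{equation}
where $(4e)^{1/4}\approx1.816$.

(d) In the exogenous game there are absolute constants $c,\kappa>0$ such that the following holds for $T\ge D^\kappa$. For every $N$ and all preferences, whether or not they follow a profile,
\begin{equation}
L\ge c\,D^{1/4}\sqrt{NT}.
\label{all}
\end{equation}
If $N\ge T^4$, some preferences achieve $L\le({\cal L}(p_D)+1)\sqrt{NT}$.

The proofs follow in the same order.

(a) {\it Transient and steady losses.} Let $\xi$ be distributed as $\xi_i$, and define
\[
\Phi(x)=\Big\langle\int_0^{\xi\cdot x}h(y)\,dy\Big\rangle_\xi,\qquad
\psi(z)=\max_x\,[z\cdot x-\Phi(x)].
\]
The Hessian of $\Phi$ is $\langle\xi\xi^{\sf T}p(\xi\cdot x)\rangle_\xi$. It is positive definite, with norm at most $P\equiv\sup p$. Since $\Phi$ grows superlinearly, $\nabla\Phi$ is a diffeomorphism of $\mathbb R^D$ with inverse $\nabla\psi$. For a standard Gaussian vector $Z$, put $f(x)=\Phi(x)-Z\cdot x$. Its minimum is $-\psi(Z)$, attained at $x^*=\nabla\psi(Z)$. We show that
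\begin{equation}
{\cal L}=C+S,\quad C=\langle\psi(Z)\rangle,\quad S=\frac{\langle\Delta\Phi(x^*)\rangle}{2D},
\label{CS}
\end{equation}
where $\Delta$ is the Laplacian. Here $C$ is the cost of the transient and $S$ is the cost of overshooting. Splitting a loss into a potential drop and a curvature term is standard in online learning \cite{alst}, and automated market makers face a similar conflict between loss and liquidity \cite{acv}.

First fix $T$. Given the preferences, $A(k)-A(0)$ has mean $N^{-1/2}\langle\xi\,{\rm sgn}(\xi\cdot k)M(|\xi\cdot k|)\rangle_\xi$. For $\|k\|_1\le T$ its components have variance at most $4M(T)/N$. By Eq.~(\ref{follow}) it therefore tends in mean to $\nabla\Phi(k/\ell)$. Also $A(0)$ is bounded in mean square and tends in law to $-Z$. So the finitely many accessible vectors $A(k)$ are uniformly integrable and converge jointly in law to $\nabla f(k/\ell)$. Almost surely no limiting component vanishes, so the trajectory converges too.

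We may thus take $A_t=\partial_{\mu(t)}f(x_t)$, with $x_t=k(t)/\ell$. Taylor's theorem gives
\begin{equation}
|A_t|=\ell\,[f(x_t)-f(x_{t+1})]+\frac{\partial_{\mu(t)}^2\Phi(\tilde x_t)}{2\ell}
\label{step}
\end{equation}
for some $\tilde x_t$ between $x_t$ and $x_{t+1}$. Hence $f$ rises by at most $P/T$ per step, and
\begin{equation}
\sum_{t<T}|A_t|\le\ell\,[\psi(Z)+P].
\label{budget}
\end{equation}
Now fix $Z$ and let $T\to\infty$. The motion stays in the compact convex set $\{f\le P\}$. On this set $|\nabla f|\le\Gamma$ and the Hessian is at least $c_0>0$, with $\Gamma$ and $c_0$ independent of $T$.

We must exclude trajectories that avoid the histories on which they would lose. Consider a window of $n$ steps, in which history $\mu$ occurs $n_\mu$ times and $k$ changes by $d$. In the endogenous game $\mu$ is followed by the bit $\pm$ exactly $(n_\mu\pm d_\mu)/2$ times. Let $\Pi$ be the Markov operator that appends a fair bit to a history and drops the oldest. Counting arrivals gives $\|{\bf n}-\Pi{\bf n}\|_1\le\|d\|_1+2$ for ${\bf n}=(n_\mu)$. Since $\Pi$ does not increase this norm and $\Pi^m{\bf n}$ is uniform,
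\begin{equation}
|n_\mu-n/D|\le m(\|d\|_1+2)+\sqrt n\ln T.
\label{balance}
\end{equation}
The last term is included for the exogenous game. There, by Hoeffding's inequality, Eq.~(\ref{balance}) holds for all windows with probability tending to one, and we assume that it does.

We claim that for each $\eta>0$ only $O(\ell)$ times $t\le T$ have $\|\nabla f(x_t)\|_\infty>\eta$. Take such a time, ignoring the last $\eta\ell/2P$ steps, and a small $\delta\le1/2D$. One of the $D+1$ intervals $(\delta^{j+1}\eta,\delta^j\eta]$, $0\le j\le D$, contains none of the numbers $|\partial_\mu f(x_t)|$. Denote it by $(\delta\tau,\tau]$, and call $\mu$ {\it costly} if $|\partial_\mu f(x_t)|>\tau$. At least one history is costly. During the next $n=\lfloor\tau\ell/2P\rfloor$ steps the gradient changes by at most $\tau/2$, so each visit to a costly history loses at least $\tau/2$.

Suppose that there are fewer than $\delta\tau n/\Gamma$ such visits. Since $\tau\le\Gamma$, some history then occurs fewer than $n/2D$ times. For large $T$, Eq.~(\ref{balance}) forces $|d|\ge c_1n$, where $c_1>0$ depends only on $D$. Moreover $|\nabla f(x_t)\cdot d|\le2\delta\tau n$. Therefore
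\[
f(x_{t+n})-f(x_t)\ge\frac n\ell\left(\frac{c_0c_1^2}2\,\frac n\ell-2\delta\tau\right).
\]
For $\delta<c_0c_1^2/16P$ the right side stays above a positive constant. But the left side is at most $nP/T\to0$, a contradiction. So each such time begins a window of length $O(\ell)$ whose loss is at least a constant times $\ell$. By Eq.~(\ref{budget}), choosing disjoint windows greedily covers all these times with $O(1)$ windows. This proves the claim.

It follows that $x_t$ lies in any given neighborhood of $x^*$ at all but $O(\ell)$ times. Since $f$ rises by only $O(1/\ell)$ in $O(\ell)$ steps, also $x_T\to x^*$. Equation~(\ref{balance}), applied to the whole game, shows that each history has limiting frequency $1/D$. Summing Eq.~(\ref{step}) gives
\[
\frac1\ell\sum_{t<T}|A_t|\to\psi(Z)+\frac{\Delta\Phi(x^*)}{2D}
\]
in probability. Equation~(\ref{CS}) follows from Eq.~(\ref{budget}) by dominated convergence, or from Fatou's lemma if $C=\infty$.

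Replacing $p(y)$ by $\gamma p(\gamma y)$ changes $(C,S)$ to $(C/\gamma,\gamma S)$. The best rescaling of a profile thus has ${\cal L}=2\sqrt{CS}$. For $p=2\lambda$ we have $\Phi=\lambda|x|^2/2$, $C=D/2\lambda$ and $S=\lambda/2$. The minimum over $\lambda$ is $D^{1/2}$.

(b) {\it Bounds for all profiles.} Let $\bar\psi(r)$ and $q(r)$ be the means of $\psi$ and $\Delta\psi$ over the sphere of radius $r$, and let $\chi$ be the density of $|Z|$. The divergence theorem gives
\begin{equation}
\bar\psi'(r)=\int_0^r(s/r)^{D-1}q(s)\,ds.
\label{green}
\end{equation}
Since $\psi(0)=0$, we have $C=\int_0^\infty\bar\psi'(r)\Pr(|Z|>r)\,dr=\int_0^\infty qu\,ds$, where
\[
u(s)=\int_s^\infty(s/r)^{D-1}\Pr(|Z|>r)\,dr.
\]
The Hessians of $\Phi$ at $x^*$ and of $\psi$ at $Z$ are inverse to each other, so $\Delta\Phi(x^*)\ge D^2/\Delta\psi(Z)$. Jensen's inequality on each sphere gives $S\ge(D/2)\int_0^\infty(\chi/q)\,ds$. The Cauchy-Schwarz inequality now eliminates $q$, much as in the design of optimal quantizers \cite{pd}:
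\begin{equation}
{\cal L}\ge2\sqrt{CS}\ge\sqrt{2D}\int_0^\infty\sqrt{u\chi}\,ds.
\label{exact}
\end{equation}

Put $s=\sqrt D+y/\sqrt2$ and let $D\to\infty$. By Stirling's formula, $\chi(s)\to\sqrt2\,\varphi(y)$. With $r=s+z/\sqrt D$ we have $(s/r)^{D-1}\to e^{-z}$ and $\Pr(|Z|>r)\to H(y)$. Fatou's lemma gives $\liminf\sqrt D\,u(s)\ge H(y)$, and a second application gives Eq.~(\ref{lower}).

Equation~(\ref{exact}) also applies to short memories. For $m=1$ its right side is about $1.33$, against the binomial value $\sqrt2$. In that case no profile gains more than about $6\%$.

For the spread of payoffs, binomial preferences are exactly optimal. As $N\to\infty$ almost all agents never switch, and one who keeps strategy $a$ earns $a\cdot k(T)$. Their mean square payoff, divided by $T$, thus tends to $|x^*|^2$. Put $V=\langle|x^*|^2\rangle$. Multiplying Eq.~(\ref{green}) by $r\chi(r)$ and integrating gives $\langle\Delta\psi(Z)\rangle=\langle Z\cdot x^*\rangle\le\sqrt{DV}$. Since $S\ge D/(2\langle\Delta\psi(Z)\rangle)$,
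\begin{equation}
S^2V\ge D/4.
\label{spread}
\end{equation}
Constant profiles give equality, with $TV=\pi\rho D/2$. For $m=1$ this is the value $\pi\rho$ found in Ref.~\cite{wlg}.

(c) {\it Scale-free preferences.} The initial imbalance $Z$ has length about $\sqrt D$, but this length fluctuates only by $O(1)$ between samples. We use a group of nearly indifferent agents just large enough to absorb the typical length, and leave only the fluctuation to slow adaptation. This places the game near a transition of the kind found for speculators and producers \cite{cmz}. Direction and magnitude are also learned separately in parameter-free online learning \cite{co}.

Let $v=D^{-2/3}$, $\beta=D^{-1/10}$ and $\Lambda=\sqrt D-\ln(2/v)>0$, and take
\begin{equation}
p(y)=\frac{2\Lambda}v\,e^{-y^2/v^2}+\sqrt\pi\,\frac{{\rm erf}(y/v)}y+2\beta.
\label{profile}
\end{equation}
The first term describes about $\sqrt{\pi DN}$ nearly indifferent agents. The second is a $1/|\omega|$ law, with $\sqrt{\pi N}$ agents per unit of $\ln|\omega|$. The third is a thin binomial background, which keeps the Hessian of $\Phi$ at least $\beta$.

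Let $\nu$ be the measure consisting of an atom $\Lambda$ at $z=v$ and the density $1/z$ on $z>v$. Then
\begin{align*}
p(y)&=2\beta+2\int z^{-1}e^{-y^2/z^2}\nu(dz)\\
&=2\beta+2\int_0^\infty W(\theta)\cos\theta y\,d\theta,
\end{align*}
where $W(\theta)=\pi^{-1/2}\int e^{-z^2\theta^2/4}\nu(dz)>0$. The integral of $W$ is $(\Lambda+1)/v\le D^{7/6}$. The range $\theta>D^{3/4}$ contributes at most $D^{7/6}\exp(-D^{1/6}/4)$ to it. Averaging over $\xi$ gives the analogue of Eq.~(1) of Ref.~\cite{wlg},
\begin{equation}
\partial_\mu\Phi=\beta x_\mu+\int_0^\infty W\,\frac{\sin\theta x_\mu}\theta\prod_{\mu'\ne\mu}\cos^2\frac{\theta x_{\mu'}}2\,d\theta.
\label{fourier}
\end{equation}
We compare it with $x_\mu\lambda(|x|)$, where $\lambda(r)=\beta+\int_0^\infty We^{-\theta^2r^2/4}d\theta$. Integration yields
\[
r\lambda(r)=\beta r+\frac{\Lambda r}{\sqrt{v^2+r^2}}+{\rm arsinh}\frac rv.
\]
This increases from $0$ to $\infty$. Uniformly for $|\ln r|\le\frac1{50}\ln D$,
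\begin{equation}
r\lambda(r)=\sqrt D+\ln r+o(1).
\label{radial}
\end{equation}

The comparison needs care, because $v$ is smaller than a typical component of $x^*$. Define
\[
b_x=\frac{\|x\|_\infty}{|x|},\qquad J_x(\theta)=\Big(\sum_\mu\sin^2\frac{\theta x_\mu}2\Big)^{1/2}.
\]
Call $x\neq0$ {\it regular} if $b_x\le D^{-1/4}$ and $J_x(\theta)\ge\frac1{40}\min(\theta|x|,\sqrt D)$ for $0\le\theta\le D^{3/4}$. For large $D$ and regular $x$,
\begin{equation}
\begin{split}
\partial_\mu\Phi(x)&=x_\mu\lambda(|x|)\,[1+O(b_x^2\ln^4D)],\\
\partial_\mu^2\Phi(x)&=\lambda(|x|)\,[1+O(b_x^2\ln^4D)].
\end{split}
\label{regular}
\end{equation}
To check this, split Eq.~(\ref{fourier}) and its derivative in $x_\mu$ at $\theta=\ln D/|x|$. Below this point, the expansion $\ln\cos^2(y/2)=-y^2/4+O(y^4)$ shows that the product is $e^{-\theta^2|x|^2/4}[1+O(b_x^2\ln^4D)]$. There $\sin(\theta x_\mu)/\theta x_\mu$ and $\cos\theta x_\mu$ are $1+O(b_x^2\ln^2D)$. Between this point and $D^{3/4}$, both the product and the Gaussian are at most $\exp(1-\ln^2D/1600)$. Beyond $D^{3/4}$ we use the bound on the tail of $W$. The last two errors are smaller than any power of $D$. They are absorbed because $\lambda\ge\beta$ and $b_x^2\ge1/D$.

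Put $Y=|Z|-\sqrt D$. Call $Z$ {\it typical} if $|Y|\le\frac1{100}\ln D$, $\|Z\|_\infty\le\ln D$, and
\[
J_Z(\theta)\ge\tfrac1{10}\sqrt D\,\min(\theta,1)\quad\mbox{for }0\le\theta\le D.
\]
These conditions fail with probability smaller than any power of $D$. For the first two this follows from Gaussian concentration. For $\theta\le1$ it suffices that half of the $|Z_\mu|$ lie in $[1/2,2]$, and each does so independently with probability above $0.57$. For $\theta\ge1$ we have $\langle J_Z^2\rangle=D(1-e^{-\theta^2/2})/2\ge0.19D$. Hoeffding's inequality then gives $J_Z\ge0.4\sqrt D$ on a grid of spacing $1/10$ in $[1,D]$, and $J_Z$ has Lipschitz constant $|Z|/2$.

For typical $Z$, solve $r\lambda(r)=|Z|$. By Eq.~(\ref{radial}), $r=e^{Y+o(1)}$. The point $x^0=rZ/|Z|$ has $b_{x^0}\le2\ln D/\sqrt D$, and $J_{x^0}(\theta)\ge\frac1{20}\min(\theta r,\sqrt D)$ for $\theta\le D^{3/4}$. It is therefore regular, and Eq.~(\ref{regular}) gives $|\nabla\Phi(x^0)-Z|=O(D^{-1/2}\ln^6D)$. Since the Hessian is at least $\beta$,
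\[
|x^*-x^0|\le D^{-1/3}
\]
for large $D$. Hence $|x^*|=e^{Y+o(1)}$ and $b_{x^*}\le D^{-1/4}$. Also $|J_{x^*}-J_{x^0}|\le\theta D^{-1/3}$, which is $o(\min(\theta r,\sqrt D))$ for $\theta\le D^{3/4}$. So $x^*$ is regular too. Equations~(\ref{radial}) and (\ref{regular}) now give
\[
\frac{\Delta\Phi(x^*)}{2D}=\frac{\sqrt D}2\,e^{-Y+o(1)}.
\]
For the transient, $\psi(Z)=x^*\cdot\nabla\Phi(x^*)-\Phi(x^*)$ gives
\begin{align*}
\psi(Z)&=\Big\langle\int_0^{\xi\cdot x^*}y\,p(y)\,dy\Big\rangle_\xi\\
&\le\Lambda v+\sqrt\pi\,\langle|\xi\cdot x^*|\rangle_\xi+\tfrac12\beta|x^*|^2=e^{Y+o(1)}.
\end{align*}
Here $\langle|\xi\cdot x^*|\rangle_\xi\sim|x^*|/\sqrt\pi$ by the central limit theorem, because $b_{x^*}\to0$. All these estimates are uniform over typical $Z$.

Every $Z$ satisfies $|x^*|\le|Z|/\beta$, $\psi(Z)\le|Z|^2/2\beta$ and $\partial_\mu^2\Phi\le\beta+D^{7/6}$. The atypical samples thus contribute $o(1)$ to the averages. The variable $Y$ has uniformly sub-Gaussian tails and tends in law to a centered Gaussian of variance $1/2$. Consequently
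\begin{equation}
C\le e^{1/4}+o(1),\quad S\sim\tfrac12e^{1/4}\sqrt D,\quad V\to e.
\label{result}
\end{equation}
Let $p_D$ be the profile (\ref{profile}) rescaled with $\gamma=\sqrt2\,D^{-1/4}$. Then Eq.~(\ref{upper}) follows.

(d) {\it Finite games with arbitrary preferences.} In the exogenous game $\mu(t)$ is independent of the past, so
\begin{equation}
\langle\|A(k(t))\|_1\rangle=D\,\langle|A_t|\rangle.
\label{exo}
\end{equation}
We shall also use the mean central limit theorem \cite{gold}: a sum of $n$ fair signs can be coupled to a centered Gaussian of variance $n$ so that their mean absolute difference is bounded by an absolute constant.

For the upper bound, take $h$ and $\Phi$ from $p_D$. The quantities $C$, $\sup p_D$, $\sup|p_D'|$ and $1/\inf p_D$ are all at most $D^{O(1)}$. Choose $M(j)=\lfloor\sqrt Nh(j/\ell)\rfloor$ for $j\le T$, and give the other agents the preference $2T+1$. This is possible for $N\ge T^4$ and large $\kappa$. Couple $Z$ to $-A(0)$, and let $\epsilon$ be the maximum of $\|A(k)-\nabla f(k/\ell)\|_\infty$ over $\|k\|_1\le T$. At most $D^{O(1)}\sqrt{NT}$ agents can switch, and there are at most $(3T)^D$ such $k$. Hoeffding's inequality and a union bound give
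\[
T\langle\epsilon\rangle\le D^{O(1)}\,T\,(T/N)^{1/4}\sqrt{\ln T}\le D^{O(1)}T^{1/3}.
\]
Equation~(\ref{step}) holds up to an error $\epsilon$, so $\sum_t\langle|A_t|\rangle\le D^{O(1)}\ell$. Equation~(\ref{exo}) and the lower bound on the Hessian then give $\sum_t\langle|x_t-x^*|\rangle\le D^{O(1)}\ell$. The Hessian has Lipschitz constant $D^{O(1)}$, so replacing $\tilde x_t$ by $x^*$ in Eq.~(\ref{step}) changes the mean of the sum by at most $D^{O(1)}$. Thus
\[
L/\sqrt N\le(C+S)\sqrt T+D^{O(1)}T^{1/3}.
\]
The last term is at most $\sqrt T$ when $T\ge D^\kappa$ and $\kappa$ is large.

For the lower bound we have no smoothness, and we count states instead. The function
\[
\Psi(k)=\frac1{\sqrt N}\sum_i\left(|\omega_i/2+\xi_i\cdot k|-|\omega_i/2|\right)
\]
is convex. At lattice points $A=\nabla\Psi+w$, where $w=N^{-1/2}\sum_iw_i$. Given all $\xi_i$ and $\omega_i$, the components of $\sqrt Nw$ are independent sums of $N_\mu$ fair signs. Here $N_\mu$ counts the agents with $\xi_i^\mu=0$, and $\langle|\sqrt{N_\mu}-\sqrt{N/2}|\rangle\le1$. Hence there is a centered Gaussian vector $G$ with independent components of variance $1/2$, independent of the $\xi_i$ and $\omega_i$, such that $\langle\|w+G\|_1\rangle=O(D/\sqrt N)$.

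Put $B=c_2L/\sqrt N$ with $c_2$ a large absolute constant, and note that $L\ge T$ because $N$ is odd. Let $Q$ be the set of lattice points with $\|k\|_\infty\le2T/D$. With probability at least $0.99$, all visited states lie in $Q$,
\[
\sum_{t<T}|A_t|\le B,\qquad\|w+G\|_1\le DB/T,
\]
and some visited state $k$ has $\|A(k)\|_1\le DB/T$. Indeed, the first event fails with probability at most $De^{-T/3D}$ by Chernoff's bound, and the others follow from Markov's inequality and Eq.~(\ref{exo}). Call such a sample {\it good}. Fix values of the $\xi_i$ and $\omega_i$ for which a sample is good with conditional probability at least $0.99$.

By convexity, $\Psi(k)+w\cdot k$ falls by at most $|A_t|$ at step $t$. In a good sample the function $F(k)=\Psi(k)-G\cdot k$ therefore satisfies, at the selected state,
\begin{equation}
F(k)\ge-3B,\qquad\|\nabla F(k)\|_1\le2DB/T.
\label{selected}
\end{equation}
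Convexity then gives $F(k)\le F(0)+4B=4B$, and $F\ge-11B$ throughout $Q$. The last inequality says that $G$ lies in the fixed convex set
\[
K=\{z:\ z\cdot k'\le\Psi(k')+11B\mbox{ for all }k'\in Q\}.
\]

Let $\zeta=1/(2\sqrt D)$. The relative entropy of $(1+\zeta)G$ with respect to $G$ is at most $D\zeta^2=1/4$. By Pinsker's inequality their laws differ by at most $0.36$ in total variation. So with probability above $1/2$ the sample is good and $(1+\zeta)G\in K$. In that case $\zeta\,G\cdot k\le F(k)+11B\le15B$, and the selected state belongs to the fixed set
\[
X=\{k\in Q:\ \Psi(k)\le34\sqrt D\,B\}.
\]

To count $X$, consider the symmetric convex body $K_0=K\cap(-K)\cap\{\|z\|_1\le2D\}$. It contains $G$ with probability at least $1/2$. The density of $G$ is below $1$, so ${\rm vol}\,K_0\ge1/2$. For $z\in K_0$, and $y$ in a unit cube centered at a point of $X$, we have $z\cdot y\le45\sqrt DB+D$. These cubes thus lie in the polar body $K_0^\circ$ dilated by that factor. The Blaschke-Santal\'o inequality \cite{santalo} bounds ${\rm vol}\,K_0\,{\rm vol}\,K_0^\circ$ by the squared volume of the unit ball, which is at most $(2\pi e/D)^D$. Hence
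\[
|X|\le2\left[2\pi e\left(45B/\sqrt D+1\right)\right]^D.
\]
For a given $k$, the second inequality of Eq.~(\ref{selected}) confines $G$ to a set of volume $(4DB/T)^D/D!\le(4eB/T)^D$. Therefore $|X|(4eB/T)^D\ge1/2$, which implies
\[
\left(\frac{45B}{\sqrt D}+1\right)\frac BT\ge\frac1{16\pi e^2}.
\]
So $B$ is at least a constant times $\min(D^{1/4}\sqrt T,T)=D^{1/4}\sqrt T$. This proves Eq.~(\ref{all}). The argument remains valid if a planner chooses the preferences after seeing all the $\xi_i$.

In summary, the two prices of diversity behave differently in the scaling regime. At a given steady loss, no profile gives a smaller spread of payoffs than the binomial one, by Eq.~(\ref{spread}). The transient loss, however, can be cut by a factor of order $\sqrt D$ and no more. By Eq.~(\ref{result}), this raises the root mean square payoff only by a factor tending to $e^{3/4}$. Over a fixed horizon the best total loss falls from $D^{1/2}\sqrt{NT}$ to a constant times $D^{1/4}\sqrt{NT}$, and for large $D$ our two bounds on the constant differ by $6\%$.

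Several questions remain. The errors in Eq.~(\ref{result}) decay slowly, and we have not determined the memory at which $p_D$ overtakes binomial preferences. We have measured efficiency by the mean of $|A_t|$, and have not computed the variance of decisions for $p_D$. For the endogenous game our lower bound covers fixed profiles only. Whether Eq.~(\ref{all}) holds there for arbitrary preferences is open.

\begin{thebibliography}{99}

\bibitem{cz} D. Challet and Y.-C. Zhang, Physica A {\bf 246}, 407 (1997).

\bibitem{gms} J. P. Garrahan, E. Moro, and D. Sherrington, Phys. Rev. E {\bf 62}, R9 (2000).

\bibitem{hc} J. A. F. Heimel and A. C. C. Coolen, Phys. Rev. E {\bf 63}, 056121 (2001).

\bibitem{wlg} K. Y. M. Wong, S. W. Lim, and Z. Gao, {\it Dynamical Mechanisms in Multi-agent Systems: Minority Games}, arXiv preprint (October 2003).

\bibitem{wlg2} K. Y. M. Wong, S. W. Lim, and Z. Gao, {\it Effects of Diversity on Multi-agent Systems: Minority Games}, arXiv:cond-mat/0501333.

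\bibitem{ytw} H. M. Yang, Y. S. Ting, and K. Y. M. Wong, {\it Effects of payoff functions and preference distributions in an adaptive population}, arXiv:0706.3122.

\bibitem{alst} J. Abernethy, C. Lee, A. Sinha, and A. Tewari, {\it Online linear optimization via smoothing}, in Proc. COLT (2014).

\bibitem{acv} J. Abernethy, Y. Chen, and J. Wortman Vaughan, {\it An Optimization-Based Framework for Automated Market-Making}, arXiv:1011.1941.

\bibitem{pd} P. F. Panter and W. Dite, Proc. IRE {\bf 39}, 44 (1951).

\bibitem{cmz} D. Challet, M. Marsili, and Y.-C. Zhang, {\it Modeling Market Mechanism with Minority Game}, arXiv:cond-mat/9909265.

\bibitem{co} A. Cutkosky and F. Orabona, {\it Black-box reductions for parameter-free online learning in Banach spaces}, in Proc. COLT (2018).

\bibitem{gold} L. Goldstein, Ann. Probab. {\bf 38}, 1672 (2010).

\bibitem{santalo} L. A. Santal\'o, Portugaliae Math. {\bf 8}, 155 (1949).

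\end{thebibliography}

\end{document}
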